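# A SCALAR SLACK BASED PROOF OF THE SOCP–SDP EQUIVALENCE FOR THE GENERALIZED TRUST-REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lu, Tian and Tang showed that a second-order cone programming (SOCP) relaxation for minimizing a quadratic function under ball, reverse ball and linear constraints has the same value as the standard semidefinite programming (SDP) relaxation. We prove this theorem by one partial minimization. The constraints of each relaxation depend on its slack variables through a single number, and once this number is fixed, the least cost of the slack is the same in both. No map between the two feasible sets is needed. The same step proves their theorem on a repeated smallest eigenvalue. Their exactness theorem, which assumes a sign condition along an eigenvector of the smallest eigenvalue, then follows by taking one square root.

## 1. Introduction.

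This note concerns the generalized trust-region subproblem

$$
\begin{aligned}
\min\quad & f(x):=x^TQx+q^Tx,\\
\text{s.t.}\quad & \|x-w_i\|\le d_i,\quad i=1,\dots,m,\\
& \|x-w_i\|\ge d_i,\quad i=m+1,\dots,m+p,\\
& Ax\le b,
\end{aligned}\tag{GTRS}
$$

with a symmetric $Q\in\mathbb R^{n\times n}$, vectors $q,w_i\in\mathbb R^n$, radii $d_i>0$, and $s\ge 0$ linear constraints given by $A\in\mathbb R^{s\times n}$ and $b\in\mathbb R^s$. The main theorem of Zhou et al. [10, Theorem 2.1] states that the SOCP relaxation obtained by diagonalizing $Q$ is as tight as the SDP relaxation.

When $m=1$ and $p=0$, Locatelli [5] proved this equivalence for the SOCP relaxation of Ben-Tal and den Hertog [1]. In the same setting, Ho-Nguyen and Kılınç-Karzan [3] obtained exactness results by shifting $Q$ by its smallest eigenvalue and moving along a corresponding eigenvector.

When $m$ and $p$ are arbitrary, Wang and Xia [8, Corollary 7] used this shift to obtain a convex relaxation with one additional variable. Burer and Ye [2, Proposition 3] proved exactness of the SDP relaxation under a sign condition, using a rank bound and a perturbation argument. Locatelli [6, Theorem 3.2] recovered their result from the KKT conditions.

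When the quadratic forms are only assumed to be simultaneously diagonalizable, the SOCP–SDP equivalence is proved in [7, Proposition 1] and [6, Theorem 2.1]. The latter is the shortest earlier proof that we know. Like the proof in [10], it works in diagonalizing coordinates and builds two maps. One completes an SOCP point to a matrix, and the other extracts the diagonal of an SDP point. Each map must preserve the constraints and the objective value.

### 1.1. Comparing the relaxations through a scalar slack.

In (GTRS), all the quadratic constraints have the same Hessian. As a result, both relaxations add one common number $\delta\ge0$ to all the squared distances $\|x-w_i\|^2$. It is therefore enough to find the least amount that each relaxation adds to the objective for a given $\delta$. In both cases this is $\delta$ times the smallest eigenvalue of $Q$.

The resulting problem, called (R) below, is the relaxation of [8] in other variables. Locatelli [6, Proposition 4.1] showed that it has the SDP value by combining the two-map proof with a comparison of KKT systems, under a Slater condition. We reverse this order. The reduction to (R) is immediate, and the equivalence follows from it.

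### 1.2. Contributions and outline.

The contribution lies in the proofs; we do not claim the statements as new.

First, we prove the main theorem of [10] at full strength. The proof does not change the basis of the matrix variable, and one partial minimization replaces the two maps and their verifications. The proof in [6] is already only a few lines long and covers more general problems. For this theorem alone, our gain over it is in the number of steps, with little change in length.

Second, the same minimization gives Theorem 2.2 and Lemma 2.3 of [10], which are proved separately there. It also gives the equivalence with (R) without multipliers or a constraint qualification.

Third, we derive the exactness theorem [10, Theorem 2.4] from two identities, without case distinctions, duality or perturbation.

Section 2 states the results, Section 3 concludes, and the Appendix contains the complete proofs. The branch-and-bound algorithm of [10] is not treated.

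**Notation.** We write $Z\succeq0$ for a symmetric positive semidefinite matrix, and $B\bullet C=\operatorname{tr}(B^TC)$. The eigenvalues of $Q$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $\eta_1,\dots,\eta_n$, and $U=(\eta_1,\dots,\eta_n)$. The value $v(\cdot)$ of a problem is its infimum in $[-\infty,+\infty]$. The standing assumptions of [10], namely $\lambda_1<0$ and a bounded feasible region with nonempty relative interior, are not imposed unless stated.

## 2. A scalar slack based comparison of the relaxations.

The SOCP relaxation of [10] is

$$
\begin{aligned}
\min\quad & \textstyle\sum_{j}\lambda_jt_j+q^TUy,\\
\text{s.t.}\quad & \textstyle\sum_j t_j-2w_i^TUy+\|w_i\|^2\le d_i^2,\quad i\le m,\\
& \textstyle\sum_j t_j-2w_i^TUy+\|w_i\|^2\ge d_i^2,\quad i>m,\\
& AUy\le b,\qquad y_j^2\le t_j,\quad j=1,\dots,n,
\end{aligned}\tag{NSOCP}
$$

and the SDP relaxation is

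$$
\begin{aligned}
\min\quad & Q\bullet X+q^Tx,\\
\text{s.t.}\quad & \operatorname{tr}X-2w_i^Tx+\|w_i\|^2\le d_i^2,\quad i\le m,\\
& \operatorname{tr}X-2w_i^Tx+\|w_i\|^2\ge d_i^2,\quad i>m,\\
& Ax\le b,\qquad X\succeq xx^T.
\end{aligned}\tag{SDP}
$$

Let $\mathcal F$ be the set of pairs $(x,\delta)$ with $\delta\ge0$, $Ax\le b$ and

$$
\|x-w_i\|^2+\delta\le d_i^2\quad(i\le m),\qquad \|x-w_i\|^2+\delta\ge d_i^2\quad(i>m).
$$

Consider the problem

$$
\min\{f(x)+\lambda_1\delta:\ (x,\delta)\in\mathcal F\}.\tag{R}
$$

Its restriction to $\delta=0$ is (GTRS). The main theorem is the first equality below.

**Theorem 2.1.** *For every instance of (GTRS), $v(\mathrm{NSOCP})=v(\mathrm{SDP})=v(\mathrm R)$.*

Suppose next that $\lambda_1=\dots=\lambda_{\hat r}$ for some $\hat r\ge2$. The relaxation (NSOCP1) of [10] is obtained from (NSOCP) by deleting $t_2,\dots,t_{\hat r}$ from all the sums and replacing the constraints $y_j^2\le t_j$, $j\le\hat r$, by $\sum_{j\le\hat r}y_j^2\le t_1$.

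**Theorem 2.2.** *If $\lambda_1=\dots=\lambda_{\hat r}$, then $v(\mathrm{NSOCP1})=v(\mathrm{NSOCP})$.*

The relaxations are exact whenever the slack $\delta$ can be removed at no cost by moving $x$. The next theorem gives a condition for this and a formula for the move.

**Theorem 2.3.** *Suppose that a unit vector $\eta$ with $Q\eta=\lambda_1\eta$ and a number $a$ satisfy*

$$
w_i^T\eta\ge a\ \ (i\le m),\qquad w_i^T\eta\le a\ \ (i>m),\qquad q^T\eta+2\lambda_1a\le0,\qquad A\eta\le0.\tag{C}
$$

*Then $v(\mathrm{GTRS})=v(\mathrm{NSOCP})$. If $(y,t)$ is optimal for (NSOCP), put $x=Uy$ and $\delta=\sum_j(t_j-y_j^2)$. Then*

$$
\hat x=x+\big(\sqrt{h^2+\delta}-h\big)\eta,\qquad\text{where } h=\eta^Tx-a,\tag{1}
$$

*is optimal for (GTRS).*

The first two parts of (C) say that the hyperplane $\eta^Tx=a$ separates the centers of the balls from those of the reverse balls. After the origin is moved to $a\eta$, (C) becomes the sign condition of Burer and Ye [2]. Formula (1) is a one-coordinate version of the square-root rounding of Zhang [9] and Kim and Kojima [4], and the move along $\eta$ is the one used in [3].

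To state the exactness theorem of [10], put $v_{01}=q^T\eta_1$ and $v_{i1}=-2w_i^T\eta_1$ for $i=1,\dots,m+p$.

**Corollary 2.4.** *Let $s=0$ and $\lambda_1<0$, and assume one of the following:*

1. *$v_{i1}\le v_{01}/\lambda_1$ for all $i\le m$, and $v_{i1}\ge v_{01}/\lambda_1$ for all $i>m$;*
2. *$v_{i1}\ge v_{01}/\lambda_1$ for all $i\le m$, and $v_{i1}\le v_{01}/\lambda_1$ for all $i>m$.*

*Then $v(\mathrm{GTRS})=v(\mathrm{NSOCP})$, and (1) turns any optimal solution of (NSOCP) into an optimal solution of (GTRS). Here $\eta=\eta_1$ under the first condition, $\eta=-\eta_1$ under the second, and $a=-q^T\eta/(2\lambda_1)$.*

The diagonalized problem (RGTRS) of [10] is (GTRS) in the variable $y=U^Tx$. It therefore has the same value, and $U^T\hat x$ solves it.

**Example 1.** With $e=(1,0)^T$, consider

$$
\min\{-x_1^2+x_2^2:\ \|x\|\le2,\ \|x-e\|\le2,\ \|x+e\|\ge2\}.
$$

Condition (C) holds with $\eta=e$ and $a=0$. Take $U=I_2$. The objective of (NSOCP) satisfies $-t_1+t_2\ge-(t_1+t_2)\ge-4$, and the feasible point $y=e$, $t=(4,0)^T$ attains this bound. Here $\delta=3$ and $h=1$, so (1) gives the optimal solution $\hat x=(2,0)^T$.

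## 3. Conclusion.

The SOCP and SDP relaxations of (GTRS) agree because both reduce to (R) when the slack is minimized out. Under the sign condition (C), one square root removes the remaining scalar slack. The argument relies on the constraints depending only on the total slack. It does not apply after the coordinatewise RLT constraints of [10, Section 3] are added.

## Appendix

**Proof of Theorem 2.1.** Substitute $X=xx^T+Z$ in (SDP). Substitute $x=Uy$ and $t_j=y_j^2+z_j$ in (NSOCP). Since $\|y\|=\|x\|$ and $\sum_j\lambda_jy_j^2=x^TQx$, the two problems read

$$
\min\big\{f(x)+Q\bullet Z:\ Z\succeq0,\ (x,\operatorname{tr}Z)\in\mathcal F\big\},\tag{2}
$$

$$
\min\big\{f(x)+\textstyle\sum_j\lambda_jz_j:\ z\ge0,\ (x,\sum_jz_j)\in\mathcal F\big\}.\tag{3}
$$

For every $\delta\ge 0$,

$$
\min_{Z\succeq0,\ \operatorname{tr}Z=\delta}Q\bullet Z\;=\;\lambda_1\delta\;=\;\min_{z\ge0,\ \sum_jz_j=\delta}\ \sum_j\lambda_jz_j.\tag{4}
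$$

Indeed, $Q\succeq\lambda_1I_n$ and $\lambda_j\ge\lambda_1$ give the lower bounds, which are attained at $Z=\delta\eta_1\eta_1^T$ and $z=(\delta,0,\dots,0)$. Minimizing first with $(x,\delta)$ fixed therefore turns both (2) and (3) into (R). $\square$

In particular, replacing $z$ by $(\sum_jz_j,0,\dots,0)$ preserves optimality in (3). This is Lemma 2.3 of [10].

**Proof of Theorem 2.2.** Put $x=Uy$, $z_1=t_1-\sum_{j\le\hat r}y_j^2$, and $z_j=t_j-y_j^2$ for $j>\hat r$. As $\lambda_1=\dots=\lambda_{\hat r}$, (NSOCP1) becomes (3) with $z_2=\dots=z_{\hat r}=0$. The minimizer $(\delta,0,\dots,0)$ in (4) satisfies this restriction, so the value is unchanged. $\square$

**Proof of Theorem 2.3.** Take any $(x,\delta)\in\mathcal F$ and write (1) as $\hat x=x+\theta\eta$. Then $\theta\ge0$ and $\theta^2+2\theta(\eta^Tx-a)=\delta$. Expanding and using $Q\eta=\lambda_1\eta$ gives

$$
\begin{aligned}
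\|\hat x-w_i\|^2&=\|x-w_i\|^2+\delta+2\theta\,(a-w_i^T\eta),\\
f(\hat x)&=f(x)+\lambda_1\delta+\theta\,(q^T\eta+2\lambda_1a).
\end{aligned}
$$

Also $A\hat x=Ax+\theta A\eta$. By (C), $\hat x$ is feasible for (GTRS) and $f(\hat x)\le f(x)+\lambda_1\delta$. Hence $v(\mathrm{GTRS})\le v(\mathrm R)$. The reverse inequality follows by taking $\delta=0$, and $v(\mathrm R)=v(\mathrm{NSOCP})$ by Theorem 2.1.

If $(x,\delta)$ comes from an optimal solution of (NSOCP), then (3) and (4) show that it is optimal for (R). Thus $f(\hat x)\le v(\mathrm R)=v(\mathrm{GTRS})$. $\square$

**Proof of Corollary 2.4.** With the stated $\eta$ and $a$, we have $q^T\eta+2\lambda_1a=0$. The requirement on $A$ is void because $s=0$. Multiplying the first condition by $-\tfrac12$, or the second by $\tfrac12$, gives the remaining inequalities of (C). Theorem 2.3 now applies. $\square$

## REFERENCES

Result numbers for [2, 6, 7, 8] refer to the arXiv versions.

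[1] A. Ben-Tal and D. den Hertog, Hidden conic quadratic representation of some nonconvex quadratic optimization problems, *Math. Program.*, 143 (2014), 1–29.

[2] S. Burer and Y. Ye, Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, arXiv:1802.02688.

[3] N. Ho-Nguyen and F. Kılınç-Karzan, A second-order cone based approach for solving the trust-region subproblem and its variants, *SIAM J. Optim.*, 27 (2017), 1485–1512.

[4] S. Kim and M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Comput. Optim. Appl.*, 26 (2003), 143–154.

[5] M. Locatelli, Exactness conditions for an SDP relaxation of the extended trust region problem, *Optim. Lett.*, 10 (2016), 1141–1151.

[6] M. Locatelli, KKT-based primal-dual exactness conditions for the Shor relaxation, *J. Global Optim.*, 86 (2023), 285–301; arXiv:2011.05033.

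[7] A. L. Wang and F. Kılınç-Karzan, On the tightness of SDP relaxations of QCQPs, arXiv:1911.09195.

[8] S. Wang and Y. Xia, Uniform quadratic optimization and extensions, arXiv:1508.01000.

[9] S. Zhang, Quadratic maximization and semidefinite relaxation, *Math. Program.*, 87 (2000), 453–465.

[10] J. Zhou, C. Lu, Y. Tian and X. Tang, A SOCP relaxation based branch-and-bound method for generalized trust-region subproblem, *J. Ind. Manag. Optim.*, 17 (2021), 151–168.
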